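\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vr}{\varrho}
\newcommand{\vare}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}

\begin{document}

\begin{center}
{\bfseries\Large Optimal estimation of the criticality parameter\\[1mm]
of supercritical multi-type Galton--Watson\\[2mm] processes with immigration}
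\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately the spectral radius $\vr>1$ of the offspring mean matrix can be estimated from the first $n$ population vectors. Up to polynomial factors, the local minimax error is the smallest maximum modulus that a polynomial of degree less than $n$, equal to $1$ at $\vr$, can have on the disc $|z|\le\sqrt\vr$ together with the other eigenvalues. An explicit confidence interval attains this error without knowledge of the spectrum. When there are many types, the optimal exponent is a value of a Green function, and the classical square root rate can be unattainable. For a fixed mean matrix with simple large eigenvalues we find the exact efficiency bound. It is a Blaschke product, and weighted conditional least squares attains it. We also find the limit law of the ordinary conditional least squares estimator. Its spectral radius is inconsistent as soon as some eigenvalue has modulus below $\sqrt\vr$.
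\end{abstract}

\section{Introduction}

The growth rate of a population divided into age classes, regions or cell states is the spectral radius $\vr$ of its offspring mean matrix $M$, also called the criticality parameter. Usually one can count the individuals of each type, but one cannot tell who descends from whom. This paper asks how much such counts $X_1,\dots,X_n$ reveal about $\vr$.

For multi-type Galton--Watson processes with immigration, estimation in the subcritical case goes back to Quine and Durham \cite{QD}. K\"ormendi and Pap \cite{KP} found the limit laws of the conditional least squares (CLS) estimators of $M$ and $\vr$ for critical 2-type processes, and left the supercritical case open. We treat that case for any number of types, and we compare all estimators, not only those of least squares type.

We first recall what happens for one type, with offspring mean $\vr>1$ and offspring variance $V$. Let $S_n$ be the total size of generations $0,\dots,n-1$. By Wei and Winnicki \cite{WW}, the CLS estimator $\widehat\vr_n$ and its weighted version $\widetilde\vr_n$ satisfy
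\begin{equation}\label{one}
 S_n^{1/2}(\widehat\vr_n-\vr)\distr\cN\Bigl(0,\frac{(\vr+1)^2}{\vr^2+\vr+1}V\Bigr),
 \qquad S_n^{1/2}(\widetilde\vr_n-\vr)\distr\cN(0,V).
\end{equation}
Both errors have order $\vr^{-n/2}$. Efficiency for one type is discussed by Heyde \cite{He}, and the limits of consistent estimation by Braunsteins et al.\ \cite{BHK}.

For several types, the order $\vr^{-n/2}$ is available when the parents' types are recorded. See Asmussen and Keiding \cite{AK} and Maaouia and Touati \cite{MT}, and also Shete and Sriram \cite{SS} for processes with immigration. From counts alone one can form Becker's ratio of successive cumulative totals \cite{Be}. Asmussen and Keiding showed that its error is in general only of order $(|\lambda|/\vr)^n$ when the second eigenvalue $\lambda$ lies beyond the threshold $|\lambda|=\sqrt\vr$ of Kesten and Stigum \cite{KS}. Other estimators based on counts appear in Carvalho \cite{Ca} and in \cite[Section 5]{MT}. We know of no earlier result that identifies the best possible accuracy in this observation scheme.

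Our results are as follows.
\begin{itemize}
\item The optimal accuracy is the value of a Chebyshev extremal problem on the spectrum of $M$ (Theorem \ref{main}). The result is non-asymptotic, and the number of types may be much larger than $n$. If the eigenvalues fill out a set, the optimal exponent is given by a Green function (Corollary \ref{green}).
\item For fixed $M$ the order $\vr^{-n/2}$ is attainable on both sides of the Kesten--Stigum threshold. The price of not knowing the genealogy is an explicit factor in the variance, which exceeds $1$ exactly when the threshold is crossed (Theorem \ref{eff}).
\item The first statement in \eqref{one} does not extend to several types. The CLS estimator of $\vr$ is inconsistent unless all eigenvalues have modulus at least $\sqrt\vr$ (Theorem \ref{cls}).
\end{itemize}

Several ideas come from other fields. Polynomial extremal problems and Green functions govern Krylov subspace methods in numerical analysis, see Driscoll et al.\ \cite{DTT}. Here the branching noise acts as an additional disc of spectrum. The duality between linear estimators and least favourable perturbations is in the spirit of Donoho \cite{Do}. Fully empirical intervals for a spectral quantity were constructed for Markov chains by Hsu et al.\ \cite{Hsu}. For fixed $M$ we use the analogy with explosive autoregression (Anderson \cite{An}) and a martingale estimate of Lai and Wei \cite{LW}.

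Section \ref{prelim} fixes the model, and Section \ref{results} states the theorems. In Section \ref{deco} we split the process along the eigenvectors of $M$. The three theorems are proved in Sections \ref{pmain}, \ref{peff} and \ref{pcls}. Appendix \ref{appA} gives lower estimates for the large components of the process, and Appendix \ref{appB} a local limit theorem.

\section{Preliminaries on multi-type Galton--Watson models with immigration}\label{prelim}

We write $|x|$, $\|x\|$ and $\|x\|_\infty$ for the $\ell^1$, Euclidean and maximum norms, and $r(\cdot)$ for the spectral radius. A $d$-type Galton--Watson process with immigration is given by $X_0=0$ and
\[
 X_k=\sum_{i=1}^d\sum_{j=1}^{X_{k-1,i}}\xi_{k,j,i}+\vare_k,\qquad k\ge1 .
\]
The $\ZZ_+^d$-valued vectors on the right are independent, $\xi_{k,j,i}$ is distributed as $\xi_i$, and $\vare_k$ as $\vare$. Throughout, $L\ge2$ is a number with
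\begin{equation}\label{mom}
 \EE|\xi_i|^2\le L\quad(1\le i\le d),\qquad \EE|\vare|^2\le L .
\end{equation}
The offspring mean matrix $M$ has columns $\EE\xi_i$, so $\vr:=r(M)\le\sqrt L$. Put $b:=\EE\vare$, and let $V_i$ and $V_\vare$ be the covariance matrices of $\xi_i$ and $\vare$. The model is called \emph{Poisson} if each $\xi_i$ and $\vare$ has independent Poisson coordinates.

Let $\cF_k:=\sigma(X_1,\dots,X_k)$ and
\[
 U_k:=X_k-MX_{k-1},\quad D_k:=U_k-b,\quad N_k:=1+|X_k|,\quad S_n:=\sum_{k=1}^n|X_{k-1}| .
\]
The $D_k$ are martingale differences with conditional covariance $V(X_{k-1})$, where $V(x):=\sum_ix_iV_i+V_\vare$. Hence
\begin{equation}\label{Uvar}
 \EE(\|D_k\|^2\,|\,\cF_{k-1})\le\EE(\|U_k\|^2\,|\,\cF_{k-1})\le LN_{k-1}.
\end{equation}

Except in Theorem \ref{main}(i), we assume that $b\ne0$, that $\vr>1$, and that some power of $M$ has positive entries. Let $u,v$ be the positive vectors with $Mv=\vr v$, $u^\top M=\vr u^\top$ and $|v|=u^\top v=1$. Enlarging $L$ if necessary, we also assume
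\begin{equation}\label{H1}
 \vr\ge1+1/L,\qquad |b|\ge1/L,\qquad 1/L\le u_i\le L\quad(1\le i\le d).
\end{equation}
Since $\EE u^\top X_k=u^\top b\,(\vr^k-1)/(\vr-1)$, there is a constant $C_L$ depending only on $L$ such that
\begin{equation}\label{growth}
 \EE N_k\le C_L\vr^k,\qquad \EE\|U_k\|^2\le C_L\vr^k .
\end{equation}
Thus $\sum_j\vr^{-j}\|U_j\|<\infty$ a.s. From $X_k=\sum_{j\le k}M^{k-j}U_j$ and $\vr^{-k}M^k\to vu^\top$ we get the classical limit
\begin{equation}\label{W}
 \vr^{-k}X_k\to Wv\quad\text{a.s.},
\end{equation}
and $W>0$ a.s.\ by Lemma \ref{A1}. Finally, put
\[
 \Sigma:=\sum_{i=1}^dv_iV_i,\qquad \tau^2:=u^\top\Sigma u .
\]

\section{Main results}\label{results}

Define
\begin{equation}\label{En}
\begin{gathered}
 K(M):=\{z\in\CC:|z|\le\sqrt\vr\}\cup\{\text{eigenvalues of $M$ other than $\vr$}\},\\
 \cE_n(M):=\min\Bigl\{\max_{K(M)}|p| : p\in\CC[z],\ \deg p<n,\ p(\vr)=1\Bigr\}.
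\end{gathered}
\end{equation}
By symmetry there is a minimizer with real coefficients. The maximum principle gives $\vr^{-n/2}\le\cE_n(M)\le1$.

Next we construct a confidence interval. Fix $\alpha\in(0,1)$ and put $t_k:=(Lk(k+1)N_{k-1}/\alpha)^{1/2}$. For $c\in\RR^n$ let
\[
 x(c):=\sum_{k=1}^nc_kX_{k-1},\qquad y(c):=\sum_{k=1}^nc_kX_k,\qquad t(c):=\sum_{k=1}^n|c_k|t_k ,
\]
and set
\begin{equation}\label{In}
 I_n:=[0,L]\cap\bigcap_{c}\Bigl[\min_i\frac{y_i(c)-t(c)}{x_i(c)},\ \max_i\frac{y_i(c)+t(c)}{x_i(c)}\Bigr].
\end{equation}
The intersection runs over those $c$ for which all coordinates of $x(c)$ are positive. The interval depends only on $X_1,\dots,X_n$, $L$ and $\alpha$.

For $\kappa\ge2$ we call the model \emph{$\kappa$-regular} if
\begin{itemize}
\item all entries of $M$ and $b$ are at least $1/\kappa$;
\item all eigenvalues other than $\vr$ have modulus at most $\vr-1/\kappa$;
\item $M$ is diagonalized by a matrix of condition number at most $\kappa$.
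\end{itemize}
The first condition implies $d\le\kappa\sqrt L$. In typical examples $\kappa$ is a power of $d$.

\begin{Thm}\label{main}
There are constants $C_0=C_0(L)$ and $C=C(L,\alpha)$ such that the following hold for all $d$, $n$ and $\kappa$.
\begin{enumerate}
\item[\rm(i)] For every process satisfying \eqref{mom}, supercritical or not,
\[ \PP(\vr\in I_k\text{ for all }k\ge1)\ge1-\alpha . \]
\item[\rm(ii)] If the model satisfies \eqref{mom} and \eqref{H1} and is $\kappa$-regular, then
\[ \PP\bigl(\text{length of }I_n\le(n\kappa)^C\cE_n(M)\bigr)\ge1-\alpha . \]
\item[\rm(iii)] Let the model in {\rm(ii)} be Poisson. For $\varphi\in\RR^d$ with $\|\varphi\|_\infty\le(n\kappa)^{-C_0}$, let $\PP_\varphi$ be the law of the Poisson model with mean matrix $M_\varphi:=M+v\varphi^\top$ and the same $b$. These models satisfy the hypotheses of {\rm(ii)} with $(2L,3\kappa)$ in place of $(L,\kappa)$, and $\frac16\le\cE_n(M_\varphi)/\cE_n(M)\le6$. For every estimator $\vr^*=\vr^*(X_1,\dots,X_n)$ there is such a $\varphi$ with
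\[ \PP_\varphi\bigl(|\vr^*-r(M_\varphi)|\ge(n\kappa)^{-C}\cE_n(M)\bigr)\ge1-\alpha . \]
\end{enumerate}
\end{Thm}

So $\cE_n(M)$ is the local minimax error at $M$, up to a power of $n\kappa$, and one procedure attains it for all these matrices at once. The matrices $M_\varphi$ share the vector $v$ and all eigenvalues except the largest. Hence the lower bound holds even if $b$, $v$ and the rest of the spectrum are known.

\begin{Cor}\label{green}
Let $K$ be a connected compact set with $\{|z|\le\sqrt\vr\}\subset K\subset\{|z|<\vr\}$. Let $g_K$ be the Green function of the unbounded component of $\CC\setminus K$ with pole at infinity. Consider $\kappa_n$-regular models with mean matrices $M_n$, common $L$ and $\vr$, and $\log\kappa_n=o(n)$. Suppose that $K(M_n)\subset K$ and $\sup_{z\in\partial K}\operatorname{dist}(z,K(M_n))=o(n^{-2})$. Then the bounds in Theorem \ref{main}{\rm(ii)} and {\rm(iii)} both have the form
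\[ \exp\{-n\,g_K(\vr)+o(n)\}. \]
\end{Cor}

\begin{Rem}
Consider a Poisson model on a ring of $d=n^3$ sites with $b_i=1/d$. Let $\mathsf S$ be the cyclic shift, $\mathbf 1$ the vector of ones, and $\sqrt\vr<a<\vr$. For dispersal to both neighbours,
\[ M_n=\tfrac a2(\mathsf S+\mathsf S^\top)+\tfrac{\vr-a}d\mathbf 1\mathbf 1^\top, \]
the set $K$ is the union of the disc and $[-a,a]$. The map $z\mapsto z+\vr/z$ takes its exterior onto the exterior of a segment, which gives
\[ g_K(\vr)=\operatorname{arcosh}\frac{a(\vr+1)}{a^2+\vr}. \]
For dispersal in one direction, $M_n=a\mathsf S+\frac{\vr-a}d\mathbf 1\mathbf 1^\top$, the set $K$ is the disc of radius $a$ and $g_K(\vr)=\log(\vr/a)$. Take $\vr=2$ and $a=1.8$, and write $N=\vr^n$ for the order of the population size. The two minimax errors are about $N^{-0.36}$ and $N^{-0.15}$, instead of $N^{-1/2}$. The models have the same spectral gap, so the gap does not determine the rate.
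\end{Rem}

For a fixed model we can find the exact constant. As in \cite{KP}, the immigration mean is now taken as known. The CLS and weighted CLS estimators of $M$ are
\begin{align*}
 \widehat M_n&:=\sum_{k=1}^n(X_k-b)X_{k-1}^\top\Bigl(\sum_{k=1}^nX_{k-1}X_{k-1}^\top\Bigr)^{-1},\\
 \widetilde M_n&:=\sum_{k=1}^n\frac{(X_k-b)X_{k-1}^\top}{N_{k-1}}\Bigl(\sum_{k=1}^n\frac{X_{k-1}X_{k-1}^\top}{N_{k-1}}\Bigr)^{-1}.
\end{align*}
Taking the product over eigenvalues of $M$, put
\begin{equation}\label{beta}
 \beta(M):=\prod_{\sqrt\vr<|\lambda|<\vr}\frac{\vr\,|\lambda-1|^2}{|\vr-\lambda|^2}
 =\prod_{\sqrt\vr<|\lambda|<\vr}\Bigl(1+\frac{(\vr-1)(|\lambda|^2-\vr)}{|\vr-\lambda|^2}\Bigr).
\end{equation}

A \emph{smooth family} through the given model is a family of models $\PP_{M'}$, indexed by their mean matrices $M'$ in a neighbourhood of $M$ in $\RR^{d\times d}$, with these properties:
\begin{itemize}
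\item the immigration law is fixed, and all third moments are uniformly bounded;
\item the offspring laws (in total variation) and their covariance matrices are Lipschitz in $M'$;
\item at $M'=M$, some offspring law is not carried by a coset of a proper subgroup of $\ZZ^d$.
\end{itemize}

\begin{Thm}\label{eff}
Suppose that $\Sigma$ is invertible and that the eigenvalues of $M$ of modulus greater than $\sqrt\vr$ are simple.
\begin{enumerate}
\item[\rm(i)] The estimator $\widetilde M_n$ exists with probability tending to $1$, $\widetilde M_n\stoch M$, and
\begin{equation}\label{clt}
 S_n^{1/2}\bigl(r(\widetilde M_n)-\vr\bigr)\distr Z\sim\cN\bigl(0,\beta(M)\tau^2\bigr).
\end{equation}
\item[\rm(ii)] For every smooth family through the model, every neighbourhood $\mathcal U$ of $M$ in its index set, every sequence of estimators $\vr_n^*(X_1,\dots,X_n)$ and every $x>0$,
\[
 \limsup_{n\to\infty}\ \inf_{M'\in\mathcal U}\PP_{M'}\bigl(S_n^{1/2}|\vr_n^*-r(M')|\le x\bigr)\le\PP(|Z|\le x).
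\]
\end{enumerate}
\end{Thm}

The bound in (ii) comes from explicit sequences of alternatives tending to $M$. We will see that \eqref{clt}, centred at the true spectral radius, remains valid along each of them.

\begin{Rem}
With the same normalization, the maximum likelihood estimator that uses all parent--offspring counts has asymptotic variance $\tau^2$, see \cite{AK}. Thus $\beta(M)$ is the exact cost of the missing genealogy. There is no cost if and only if all other eigenvalues satisfy $|\lambda|^2\le\vr$.
\end{Rem}

\begin{Rem}
Poisson models with $M$ positive form smooth families. More generally, every model with finite third moments, invertible $V_i$ and the lattice property lies in a smooth family. To see this, multiply the law of $\xi_i$ by $1+\theta_i^\top f_i$, where $f_i$ is a centred truncation of the identity map at a high level and $\theta_i$ is small.
\end{Rem}

Finally we describe the ordinary CLS estimator. Let $\lambda_1=\vr,\lambda_2,\dots,\lambda_q$ be the eigenvalues of modulus at least $\sqrt\vr$, and suppose that they are simple. Choose right and left eigenvectors with $\ell_i^\top r_i=1$, $r_1=v$ and $\ell_1=u$, taking conjugate vectors for conjugate eigenvalues. Put
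\[
 \Pi:=I-\sum_{i=1}^qr_i\ell_i^\top,\qquad
 \Gamma_n:=\Pi+\sum_{i=1}^q\frac{\ell_i^\top X_n}{\sqrt{N_n}}\,r_i\ell_i^\top .
\]
Let $\zeta_1,\zeta_2,\dots$ be independent with law $\cN(0,\Sigma)$, and define
\begin{gather*}
 G_j:=\vr^{-j/2}\zeta_j,\qquad R_j:=\sum_{i=1}^q\lambda_i^{-j}r_i+\sum_{k>j}M^{k-j-1}\Pi G_k,\\
 \Xi:=\sum_{j\ge1}G_jR_j^\top\Bigl(\sum_{j\ge1}R_jR_j^\top\Bigr)^{-1}.
\end{gather*}

\begin{Thm}\label{cls}
Suppose that $\Sigma$ is invertible and that the eigenvalues of modulus at least $\sqrt\vr$ are simple. Then $\Xi$ is a.s.\ well defined, $\widehat M_n$ exists with probability tending to $1$, and
\[
 (\widehat M_n-M)\Gamma_n\distr\Xi,\qquad \widehat M_n\distr M+\Xi\Pi,\qquad r(\widehat M_n)\distr r(M+\Xi\Pi).
\]
If no eigenvalue has modulus below $\sqrt\vr$, then $\Pi=0$ and both estimators are consistent. Otherwise $\PP(r(M+\Xi\Pi)>x)>0$ for every $x$, and neither is consistent.
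\end{Thm}

\begin{Rem}
For $d=2$ both eigenvalues are always simple. So Theorem \ref{cls} settles the supercritical case of \cite{KP} whenever $\Sigma$ is invertible, and it needs only second moments. For fixed $M$ we do not treat singular $\Sigma$ or repeated large eigenvalues. Repeated explosive roots are known to disturb least squares in vector autoregression \cite{PM}. Theorem \ref{main} allows both phenomena, but it leaves a polynomial gap, and its lower bound is proved for Poisson laws.
\end{Rem}

\section{Decomposition of the process}\label{deco}

Let $\ell\in\CC^d\setminus\{0\}$ satisfy $\ell^\top M=\lambda\ell^\top$. The recursion $\ell^\top X_k=\lambda\ell^\top X_{k-1}+\ell^\top U_k$ can be solved forwards and, if $\lambda\ne0$, backwards:
\begin{equation}\label{fb}
 \ell^\top X_k=\sum_{j=1}^k\lambda^{k-j}\ell^\top U_j
 =\lambda^{k-n}\ell^\top X_n-\sum_{j=k+1}^n\lambda^{k-j}\ell^\top U_j,\qquad 0\le k\le n .
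\end{equation}
For $c\in\RR^n$ put $p_c(z):=\sum_kc_kz^{k-1}$ and $\|c\|_*:=\sum_k|c_k|\vr^{k/2}$. By Cauchy's estimates,
\begin{equation}\label{cauchy}
 \max_{|z|\le\sqrt\vr}|p_c(z)|\le\|c\|_*\le n\sqrt\vr\max_{|z|\le\sqrt\vr}|p_c(z)| .
\end{equation}

\begin{Lem}\label{lin}
Suppose that $\|U_k\|\le R\vr^{k/2}$ for $1\le k\le n$. Put $w:=\lambda^{-n}\ell^\top X_n$ if $|\lambda|>\sqrt\vr$, and $w:=0$ otherwise. Then
\[ |\ell^\top X_k-w\lambda^k|\le nR\|\ell\|\vr^{k/2},\qquad 0\le k\le n . \]
Consequently $|w|\le nR\|\ell\|$, and $|\ell^\top x(c)-wp_c(\lambda)|\le nR\|\ell\|\,\|c\|_*$ for all $c\in\RR^n$.
\end{Lem}

\begin{proof}
Use the first form of \eqref{fb} if $|\lambda|\le\sqrt\vr$, and the second otherwise. In both cases each summand has modulus at most $R\|\ell\|\vr^{k/2}$. The consequences follow by taking $k=0$ and by summing against $c$.
\end{proof}

For the rest of this section the model is fixed and $\Sigma$ is invertible. Put
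\[ \eta_k:=D_k/\sqrt{N_{k-1}},\qquad Y_k:=X_k/\sqrt{N_k}. \]

\begin{Lem}\label{noise}
For each $J$, the conditional law of $(\eta_{n-j+1})_{1\le j\le J}$ given $\cF_{n-J}$ converges weakly, in probability, to the law of $(\zeta_j)_{1\le j\le J}$. Moreover, $n^{-1}\sum_{k=1}^n\eta_k\eta_k^\top\stoch\Sigma$.
\end{Lem}

\begin{proof}
By \eqref{W} and the central limit theorem, $\EE(e^{\mathrm it^\top\eta_k}\,|\,\cF_{k-1})\to e^{-t^\top\Sigma t/2}$ a.s. Successive conditioning and bounded convergence give the first claim. Also $\EE(\eta_k\eta_k^\top\,|\,\cF_{k-1})\to\Sigma$ a.s.\ and boundedly. So $\eta_k$ converges in law together with its second moments, and $(\|\eta_k\|^2)$ is uniformly integrable. The second claim now follows from the weak law for uniformly integrable martingale differences.
\end{proof}

\begin{Lem}\label{large}
If $|\lambda|\ge\sqrt\vr$, then $\vr^{-n/2}|\ell^\top X_n|\stoch\infty$. If $|\lambda|>\sqrt\vr$, then $\lambda^{-n}\ell^\top X_n$ converges a.s.\ to a limit that is a.s.\ nonzero.
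\end{Lem}

\begin{proof}
Fix $J$. By \eqref{fb} and \eqref{W}, the variable $\ell^\top X_n/(\vr^JN_{n-J})^{1/2}$ is the sum of an $\cF_{n-J}$-measurable term, a term $o_\PP(1)$, and
\[ \sum_{j=1}^J\lambda^{j-1}\vr^{-j/2}\ell^\top\eta_{n-j+1}. \]
By Lemma \ref{noise}, the real or the imaginary part of this sum is conditionally asymptotically normal with variance at least $J\ell^*\Sigma\ell/(2\vr)$. Since $\vr^{J-n}N_{n-J}\to W$, we obtain
\[ \limsup_n\PP\bigl(|\ell^\top X_n|\le R\sqrt W\vr^{n/2}\bigr)\le CRJ^{-1/2} \]
for all $R>0$, with $C$ independent of $J$. Letting $J\to\infty$ proves the first claim.

If $|\lambda|>\sqrt\vr$, then by \eqref{growth} the series $W_\lambda:=\sum_j\lambda^{-j}\ell^\top U_j$ converges absolutely a.s., and $\EE|\ell^\top X_n-\lambda^nW_\lambda|=O(\vr^{n/2})$. The first claim then forces $\PP(W_\lambda=0)=0$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{pmain}

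In this section $A\lesssim B$ means $A\le(n\kappa)^CB$ with $C$ depending only on $L$ and $\alpha$. Since $n\kappa\ge2$, this notation absorbs constants as well as powers of $d$. By $\kappa$-regularity we can write
\[ I=\sum_{i=1}^dr_i\ell_i^\top,\qquad M=\sum_{i=1}^d\lambda_ir_i\ell_i^\top, \]
where $(\lambda_1,r_1,\ell_1)=(\vr,v,u)$, and $\|\ell_i\|=1$, $\|r_i\|\le\kappa$, $\ell_i^\top v=0$ for $i\ge2$. Let $w_i$ be the number $w$ of Lemma \ref{lin} for $\ell_i$. By \eqref{growth} and Markov's inequality, with probability at least $1-\alpha/2$,
\begin{equation}\label{event}
 \|U_k\|\lesssim\vr^{k/2}\quad\text{and}\quad N_k\lesssim\vr^k\qquad\text{for all }k\le n .
\end{equation}

\medskip\noindent\textbf{Proof of (i).}
By \eqref{Uvar}, $\PP(\|U_k\|>t_k)\le\alpha/(k(k+1))$. So with probability at least $1-\alpha$ we have $\|U_k\|\le t_k$ for every $k$. On this event, simultaneously for all $n$ and $c$,
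\[ \|y(c)-Mx(c)\|_\infty=\Bigl\|\sum_kc_kU_k\Bigr\|_\infty\le t(c). \]
The Collatz--Wielandt inequalities \cite[Theorem 8.1.26]{HJ} state that
\[ \min_i(Mx)_i/x_i\le r(M)\le\max_i(Mx)_i/x_i \]
for every nonnegative matrix $M$ and positive vector $x$. Hence $\vr\in I_n$. \qed

\medskip\noindent\textbf{Proof of (ii).}
The length is at most $L$, so we may assume that $\cE_n:=\cE_n(M)\le(n\kappa)^{-C'}$ for a large $C'=C'(L,\alpha)$. Since $\cE_n\ge\vr^{-n/2}$, the number $n$ is then large enough for Lemma \ref{A1}. Thus, with probability at least $1-\alpha$, both \eqref{event} and $w_1\gtrsim1$ hold.

Choose $c\in\RR^n$ such that $p_c$ is a minimizer in \eqref{En}. Then $\|c\|_*\lesssim\cE_n$ by \eqref{cauchy}. Lemma \ref{lin} gives $|u^\top x(c)-w_1|\lesssim\cE_n$, and $|\ell_i^\top x(c)|\lesssim\cE_n$ for $i\ge2$. Therefore
\[ \|x(c)-w_1v\|\lesssim\cE_n,\qquad \|Mx(c)-\vr x(c)\|\lesssim\cE_n . \]
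By \eqref{event}, also $\|y(c)-Mx(c)\|+t(c)\lesssim\|c\|_*\lesssim\cE_n$. Moreover $v_i=(Mv)_i/\vr\ge1/(\kappa\vr)$. So for large $C'$ we have $x_i(c)\ge w_1v_i/2\gtrsim1$ for all $i$. This $c$ is therefore admissible in \eqref{In}, and
\[ \Bigl|\frac{y_i(c)\pm t(c)}{x_i(c)}-\vr\Bigr|\lesssim\cE_n\qquad\text{for all }i, \]
which proves (ii). \qed

\medskip
For the lower bound we first show that no combination of the observed vectors approximates $v$ much better than the one just used. Put
\[ \Delta_n:=\min_{c\in\RR^n}\bigl\{|v-x(c)|+\|c\|_*\bigr\}. \]

\begin{Lem}\label{good}
In a Poisson model satisfying the hypotheses of {\rm(ii)}, with probability at least $1-\alpha$ we have, for all $1\le k\le n$ and all $i$,
\begin{equation}\label{G}
 \|D_k\|\lesssim\vr^{k/2},\quad |X_k|\lesssim\vr^k,\quad (MX_{k-1}+b)_i\gtrsim\vr^k,\quad \Delta_n\gtrsim\cE_n(M).
\end{equation}
\end{Lem}

\begin{proof}
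We work on the event \eqref{event}, which gives the first two bounds. Note that $(MX_{k-1}+b)_i\ge N_{k-1}/\kappa$. Let $c$ attain $\Delta_n$, and let $C_1$ be the constant of Lemma \ref{A2} for the level $\alpha/2$.

If $\vr^n\le(n\kappa)^{C_1}$, the third bound is trivial. Also $|x(c)|\lesssim\|c\|_*$, so $\cE_n(M)\le1=|v|\lesssim\Delta_n$.

Otherwise, outside a further event of probability $\alpha/2$, we have $|w_i|\gtrsim1$ whenever $|\lambda_i|>\sqrt\vr$. By Lemma \ref{lin}, $|u^\top X_k-w_1\vr^k|\lesssim\vr^{k/2}$. So for each $k$ either $\vr^k\lesssim1$ or $u^\top X_k\ge w_1\vr^k/2$. In both cases $N_k\gtrsim\vr^k$, and the third bound follows.

Since $\ell_i^\top v$ equals $1$ for $i=1$ and $0$ otherwise, Lemma \ref{lin} also gives
\[ |1-w_1p_c(\vr)|\lesssim\Delta_n,\qquad |w_ip_c(\lambda_i)|\lesssim\Delta_n\quad(i\ge2). \]
The second estimate and \eqref{cauchy} show that $\max_{K(M)}|p_c|\lesssim\Delta_n$. Hence $|p_c(\vr)|\lesssim\Delta_n/\cE_n(M)$ by \eqref{En}. As $w_1\lesssim1$, the first estimate yields
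\[ 1\lesssim|p_c(\vr)|+\Delta_n\lesssim\Delta_n/\cE_n(M).\qedhere \]
\end{proof}

\noindent\textbf{Proof of (iii).}
Put $\delta:=(n\kappa)^{-C_0}$ and $Q:=[-\delta,\delta]^d$.

\emph{Step 1: the perturbed models.} We have $M_\varphi v=\vr_\varphi v$ with $\vr_\varphi:=\vr+\varphi^\top v$, and $\ell_i^\top M_\varphi=\lambda_i\ell_i^\top$ for $i\ge2$. (This is Brauer's rank one shift \cite{Br}.) The left eigenvector belonging to $\vr_\varphi$ is
\[ u_\varphi=u+\sum_{i\ge2}\frac{\varphi^\top r_i}{\vr_\varphi-\lambda_i}\,\ell_i . \]
So passing from $M$ to $M_\varphi$ changes the entries, the spectral radius, the second moments and one left eigenvector by at most $\delta$ times a power of $\kappa L$. For $C_0$ large, the hypotheses of (ii) therefore hold with $(2L,3\kappa)$. Also $r(M_\varphi)=\vr_\varphi$, and $\frac12\le(\vr_\varphi/\vr)^k\le2$ for $k\le n$.

Let $p$ be a minimizer for $\cE_n(M_\varphi)$, and let $s:=\operatorname{dist}(\vr_\varphi,K(M_\varphi))$. Then $1/s$ is at most a constant times $\kappa L$. The polynomial $p$ has no zero $z_0$ with $|z_0-\vr_\varphi|<s/2$, since otherwise $p(z)(\vr_\varphi-z_0)/(z-z_0)$ would do strictly better. Hence $|p(\vr)|\ge(1-2\delta/s)^n\ge1/2$ for $C_0$ large. Enlarging the radius of a disc centred at $0$ by the factor $1+1/n$ multiplies $\max|p|$ by at most $e$. Thus $\cE_n(M)\le2e\,\cE_n(M_\varphi)$. The same argument applies with the two matrices interchanged.

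\emph{Step 2: a direction that the data cannot detect.} Define $\Delta_n$ with $\vr$ and $v$, so that it is a function of the path $\mathbf x=(X_1,\dots,X_n)$ only. Put $\mu_k:=M_\varphi X_{k-1}+b$. Let $\mathcal G_\varphi$ be the set of paths for which
\[
 \|X_k-\mu_k\|\le\Lambda\vr^{k/2},\quad |X_k|\le\Lambda\vr^k,\quad \mu_{k,i}\ge\vr^k/\Lambda,\quad \Delta_n\ge\cE_n(M)/\Lambda
\]
for all $k\le n$ and all $i$. By Step 1 and Lemma \ref{good}, we can choose $\Lambda=(n\kappa)^{C_2}$ so that $\PP_\varphi(\mathcal G_\varphi)\ge1-\alpha/3$ for every $\varphi\in Q$.

By linear programming duality, each path $\mathbf x$ admits a vector $h=h(\mathbf x)\in\RR^d$ with
\[ \|h\|_\infty\le1,\qquad |h^\top X_{k-1}|\le\vr^{k/2}\quad(1\le k\le n),\qquad h^\top v=\Delta_n . \]
Under $\PP_\varphi$, given $\cF_{k-1}$, the $X_{k,i}$ are independent Poisson variables with means $\mu_{k,i}$. Replacing $\varphi$ by $\varphi+sh$ multiplies $\mu_{k,i}$ by $1+a_{k,i}$, where $a_{k,i}:=sv_ih^\top X_{k-1}/\mu_{k,i}$.

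Put $s_0:=\min\{(4nd\Lambda^2)^{-1},\alpha\delta/(3d)\}$ and $Q':=[-\delta+s_0,\delta-s_0]^d$. Let $\varphi\in Q'$, $\mathbf x\in\mathcal G_\varphi$ and $0\le s\le s_0$. Then $\varphi+sh\in Q$ and $|a_{k,i}|\le s\Lambda\vr^{-k/2}\le1/2$. Using $\log(1+a)\ge a-a^2$, we get
\begin{equation}\label{LR}
\begin{aligned}
 \log\frac{\PP_{\varphi+sh}(\mathbf x)}{\PP_\varphi(\mathbf x)}
 &\ge\sum_{k,i}\bigl[(X_{k,i}-\mu_{k,i})a_{k,i}-X_{k,i}a_{k,i}^2\bigr]\\
 &\ge-nd(s\Lambda^2+s^2\Lambda^3)\ge-\log2 .
\end{aligned}
\end{equation}

\emph{Step 3: averaging over $\varphi$.} Put $J:=\lceil6/\alpha\rceil$ and $e_n:=s_0\cE_n(M)/(2J\Lambda)$, so that $e_n\gtrsim\cE_n(M)$. For a fixed path $\mathbf x$ let
\[ A_{\mathbf x}:=\{\varphi\in Q':\ \mathbf x\in\mathcal G_\varphi,\ |\vr^*(\mathbf x)-\vr_\varphi|<e_n\}. \]
Suppose that $A_{\mathbf x}$ is not empty. Translation by $s_0h(\mathbf x)/J$ then increases $\vr_\varphi$ by $s_0\Delta_n/J\ge2e_n$. So the sets $A_{\mathbf x}+js_0h(\mathbf x)/J$, $0\le j<J$, are disjoint subsets of $Q$. By \eqref{LR},
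\[ \frac J2\int_{A_{\mathbf x}}\PP_\varphi(\mathbf x)\,\mathrm d\varphi\le\int_Q\PP_\varphi(\mathbf x)\,\mathrm d\varphi . \]
Sum over $\mathbf x$, and let $\varphi$ be uniformly distributed on $Q$. The event that $\varphi\in Q'$, $\mathbf x\in\mathcal G_\varphi$ and $|\vr^*-\vr_\varphi|<e_n$ then has probability at most $2/J\le\alpha/3$. Each of the events $\varphi\notin Q'$ and $\mathbf x\notin\mathcal G_\varphi$ has probability at most $\alpha/3$. So the average of $\PP_\varphi(|\vr^*-\vr_\varphi|<e_n)$ over $Q$ is at most $\alpha$, and some $\varphi$ has the required property. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{green}.}
We have $(n\kappa_n)^C=e^{o(n)}$, so it remains to evaluate $\cE_n(M_n)$. By Pommerenke \cite{Po}, polynomials of degree at most $n$ satisfy $\max_K|p'|\le C_Kn^2\max_K|p|$ on a connected compact set $K$ of positive capacity. Iterating this in Taylor's formula gives
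\[ |p(z')-p(z)|\le\bigl(e^{C_Kn^2|z'-z|}-1\bigr)\max_K|p|,\qquad z\in K . \]
The maximum over $K$ is attained on $\partial K$, so $\max_{K(M_n)}|p|=(1+o(1))\max_K|p|$ uniformly in $p$. Finally, the Bernstein--Walsh lemma states that $|p(\vr)|\le e^{g_K(\vr)\deg p}\max_K|p|$, and that Fekete polynomials attain this bound up to a factor $e^{o(\deg p)}$, see \cite[Theorem 5.5.7]{Ra}. \qed

\section{Proof of Theorem \ref{eff}}\label{peff}

Let $\lambda_1=\vr,\dots,\lambda_p$ be the eigenvalues of modulus greater than $\sqrt\vr$. Choose left eigenvectors $\ell_1=u,\dots,\ell_p$, conjugate for conjugate eigenvalues. Put $z_i:=\sqrt\vr/\lambda_i$ and $\theta:=\max_i|z_i|<1$. By \eqref{W} and Lemma \ref{large},
\begin{equation}\label{omega}
 \omega_{i,k}:=z_i^k\ell_i^\top Y_k\to\omega_i\ne0\quad\text{a.s.},\qquad\omega_1=\sqrt W .
\end{equation}
Write $\mathbf z^j:=(z_1^j,\dots,z_p^j)^\top$ and $H:=\sum_{j\ge1}\mathbf z^j(\mathbf z^j)^*$. The matrix $H$ is invertible because the $z_i$ are distinct and nonzero.

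The sequence $c_j:=(\mathbf z^j)^*H^{-1}e_1$ is the solution of $\sum_jc_j\mathbf z^j=e_1$ with the smallest $\ell^2$ norm. It is real by uniqueness, and $\sum_jc_j^2=(H^{-1})_{11}$. So $(H^{-1})_{11}$ is the smallest squared Hardy norm of a function $f$ that vanishes at $0,z_2,\dots,z_p$ and has $f(z_1)=1$. Dividing $f$ by the Blaschke product with these zeros preserves its norm. Evaluation at $z_1$ is a functional of squared norm $(1-z_1^2)^{-1}$. Hence
\begin{equation}\label{H}
 (H^{-1})_{11}=\frac{1-z_1^2}{z_1^2}\prod_{i=2}^p\Bigl|\frac{1-\bar z_iz_1}{z_1-z_i}\Bigr|^2=(\vr-1)\beta(M).
\end{equation}

Let $P$ be the spectral projection of $M$ for the eigenvalues of modulus at most $\sqrt\vr$. If $P=0$, all terms involving it are omitted. Put
\[ y_k:=PY_k,\qquad B_n:=\sum_{k=1}^ny_{k-1}y_{k-1}^\top,\qquad s_n:=\sum_{k=1}^ny_{k-1}\eta_k^\top . \]
Negative powers of $B_n$ are taken on the range of $P$. The next lemma shows that these components cost nothing asymptotically.

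\begin{Lem}\label{small}
With $\gamma:=1/(4d+2)$ we have
\begin{gather*}
 \|B_n^{-1}\|=O_\PP(n^{-1}),\qquad \|B_n^{-1/2}s_n\|=O_\PP(\sqrt{\log n}),\\
 \sum_{j=1}^n\theta^j\|B_n^{-1/2}y_{n-j}\|=O_\PP(n^{-\gamma}).
\end{gather*}
\end{Lem}

\begin{proof}
Put $\bar y_k:=\vr^{-k/2}PX_k$, and $\bar y_k:=0$ for $k\le0$. Then $\bar y_k=A\bar y_{k-1}+\bar U_k$, where $A:=MP/\sqrt\vr$ has its spectrum in the closed unit disc and $\sup_k\EE\|\bar U_k\|<\infty$. Hence $\EE\|\bar y_k\|=O(k^d)$. By \eqref{W}, $y_k$ equals $\bar y_k$ times a scalar that stays between two positive random constants. In particular $\log\det(I+B_n)=O_\PP(\log n)$.

Following \cite{LW}, put $T_n:=\tr(s_n^\top(I+B_n)^{-1}s_n)$. By \eqref{Uvar},
\[
 \EE(T_k\,|\,\cF_{k-1})-T_{k-1}\le L\,y_{k-1}^\top(I+B_k)^{-1}y_{k-1}\le L\log\frac{\det(I+B_k)}{\det(I+B_{k-1})}.
\]
Lenglart's inequality \cite[I.3.30]{JS} gives $T_n=O_\PP(\log n)$.

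Next, $y_k':=My_{k-1}+P\eta_k$ equals $(N_k/N_{k-1})^{1/2}y_k-Pb/\sqrt{N_{k-1}}$. For a unit vector $a$ in the range of $P$, completing the square gives
\[ \sum_{k=1}^n(a^\top y_k')^2\ge\sum_{k=1}^n(a^\top P\eta_k)^2-\|M\|^2-\|P\|^2T_n . \]
Note that $\|P^\top a\|\ge1$. By Lemma \ref{noise}, with probability tending to $1$ the right side exceeds a fixed positive multiple of $n$ for all such $a$. Since $\sup_kN_k/N_{k-1}$ and $\sum_k1/N_k$ are a.s.\ finite, the first estimate follows. Together with the bound on $T_n$, it gives the second.

For the third, let $J:=\lfloor n^{2\gamma}\rfloor$, let $a_1,\dots,a_d$ be the eigenvalues of $A$, and put
\[ g(z):=\prod_{m=1}^d\Bigl(1-\frac1J\sum_{i=1}^J(a_mz)^i\Bigr)=1+\sum_{i\ge1}g_iz^i . \]
Each inner average has coefficients of $\ell^1$ norm at most $1$ and $\ell^2$ norm at most $J^{-1/2}$. So $\sum_i|g_i|^2\le4^d/J$ by Young's inequality. Also $g(z)=g_0(z)\det(I-zA)$ for a polynomial $g_0$ whose coefficients have $\ell^1$ norm at most $J^d$. With the lag operator $\mathsf T$ we get $g(\mathsf T)\bar y=g_0(\mathsf T)\operatorname{adj}(I-\mathsf TA)\bar U$. That is,
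\[ \bar y_k=-\sum_{i\ge1}g_i\bar y_{k-i}+f_k,\qquad \sup_k\EE\|f_k\|=O(J^d). \]
With $\bar B_n:=\sum_{k<n}\bar y_k\bar y_k^\top$, it follows for $k<n$ that
\[ \|\bar B_n^{-1/2}\bar y_k\|\le2^dJ^{-1/2}+\|\bar B_n^{-1/2}\|\,\|f_k\| . \]
Both $J^{-1/2}$ and $J^dn^{-1/2}$ are $O(n^{-\gamma})$. The forms $B_n$ and $\bar B_n$ are comparable up to random constants, so summation over $j=n-k$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of (i).}
Change the regressors by the linear map
\[ \Lambda_nx:=\Bigl(\bigl(\ell_i^\top x/\ell_i^\top Y_n\bigr)_{i\le p},\ B_n^{-1/2}Px\Bigr). \]
It is defined and invertible with probability tending to $1$, and $\|\Lambda_n\|=O_\PP(n^{-1/2})$. With $F_j:=\Lambda_nY_{n-j}$,
\begin{equation}\label{reg}
 \widetilde M_n-M=\Bigl(\sum_{j=1}^n\eta_{n-j+1}F_j^*\Bigr)\Bigl(\sum_{j=1}^nF_jF_j^*\Bigr)^{-1}\Lambda_n .
\end{equation}
The first $p$ coordinates of $F_j$ are $z_i^j\omega_{i,n-j}/\omega_{i,n}$. By \eqref{omega} they tend to $z_i^j$, and for large $n$ they are bounded by a random constant times $\theta^j$. With Lemma \ref{small} this gives
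\begin{gather*}
 \sum_{j=1}^nF_jF_j^*=\begin{bmatrix}H+o_\PP(1)&O_\PP(n^{-\gamma})\\O_\PP(n^{-\gamma})&I\end{bmatrix},\\
 \sum_{j=1}^n\eta_{n-j+1}F_j^*=\Bigl[\ \sum_{j=1}^n\eta_{n-j+1}(\mathbf z^j)^*+o_\PP(1),\quad O_\PP(\sqrt{\log n})\ \Bigr].
\end{gather*}
Hence $\widetilde M_n$ exists with probability tending to $1$, and $\widetilde M_n\stoch M$. Moreover $\Lambda_nv=e_1/(u^\top Y_n)$ and $u^\top Y_n/\sqrt{N_n}\to1$. So \eqref{reg} yields
\[ \sqrt{N_n}\,(\widetilde M_n-M)v=\sum_{j=1}^nc_j\eta_{n-j+1}+o_\PP(1). \]

The eigenvalue $\vr$ is simple and dominant. So, with probability tending to $1$, $r(\widetilde M_n)$ is an eigenvalue of $\widetilde M_n$, and its left eigenvector $\widetilde u_n$, normalized by $\widetilde u_n^\top v=1$, tends to $u$. Then $r(\widetilde M_n)-\vr=\widetilde u_n^\top(\widetilde M_n-M)v$ exactly, and
\begin{equation}\label{expand}
 \sqrt{N_n}\,\bigl(r(\widetilde M_n)-\vr\bigr)=\sum_{j=1}^nc_ju^\top\eta_{n-j+1}+o_\PP(1).
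\end{equation}
By Lemma \ref{noise}, \eqref{H} and $c_j=O(\theta^j)$, this converges in law to $\cN(0,(\vr-1)\beta(M)\tau^2)$. Since $S_n/N_n\to1/(\vr-1)$, we obtain \eqref{clt}. \qed

\medskip\noindent\textbf{Proof of (ii).}
Let $h$ range over the vectors in $\CC^p$ that have conjugate entries at conjugate eigenvalues. Identify this space with $\RR^p$, keeping $h_1$ as the first coordinate. Put
\[ M_{n,h}:=M+\Sigma u\sum_{i=1}^ph_iz_i^n\ell_i^\top,\qquad \PP_{n,h}:=\PP_{M_{n,h}} . \]
For fixed $h$ we have $\|M_{n,h}-M\|=O(\theta^n)$. The eigenvalue identity used for \eqref{expand} gives
\begin{equation}\label{rloc}
 r(M_{n,h})=\vr+(\tau^2h_1+o(1))\vr^{-n/2}.
\end{equation}

\emph{Step 1: a Gaussian experiment.} Put $m:=\lfloor\sqrt n\rfloor$. Under $\QQ_{n,h}$, let $X_1,\dots,X_m$ have their law under $\PP_M$. For $m<k\le n$, let $X_k$ be the lattice point nearest to
\[ X_k^\circ:=M_{n,h}X_{k-1}+b+V(X_{k-1})^{1/2}\gamma_k, \]
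where the $\gamma_k$ are independent standard normal vectors. Here $V(x)$ is replaced by $I$ if $x$ has a nonpositive coordinate. In this experiment the $X_k^\circ$ are observed as well.

Let $\Omega_n$ be the event that $|X_k|\ge\vr^{k/2}$ and $X_{k,i}\ge v_i|X_k|/2$ for all $i$ and all $m\le k<n$. We couple the paths $(X_k)_{k\le n}$ under $\PP_{n,h}$ and $\QQ_{n,h}$. Up to time $m$ we couple individual by individual, which fails with probability $O(\theta^n\vr^m)$. Afterwards we use Lemma \ref{llt} at each step. So the total variation distance between the laws of the two paths is at most
\begin{equation}\label{tv}
 O\bigl(\theta^n\vr^m+n\theta^n+n\vr^{-m/(2d+4)}\bigr)+\min\{\PP_{n,h}(\Omega_n^c),\QQ_{n,h}(\Omega_n^c)\}.
\end{equation}
For $h=0$ this tends to $0$ by \eqref{W}.

\emph{Step 2: contiguity.} Put $\delta_k:=V(X_{k-1})^{-1/2}(M_{n,h}-M)X_{k-1}$. Under $\QQ_{n,0}$,
\[
 \log\frac{\mathrm d\QQ_{n,h}}{\mathrm d\QQ_{n,0}}=\sum_{k=m+1}^n\delta_k^\top\gamma_k-\frac12h^\top\mathcal J_nh,
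 \qquad h^\top\mathcal J_nh:=\sum_{k=m+1}^n\|\delta_k\|^2 .
\]
The vectors $\delta_k^0:=\Sigma^{1/2}u\sum_ih_i\omega_{i,m}z_i^{n-k+1}$ are $\cF_m$-measurable. By \eqref{W} and \eqref{omega}, $\PP_M$-a.s.,
\[
 \sum_{k=m+1}^n\|\delta_k-\delta_k^0\|^2\to0,\qquad
 h^\top\mathcal J_nh\to h^\top\mathcal Jh:=\tau^2\sum_{j\ge1}\Bigl|\sum_{i=1}^ph_i\omega_iz_i^j\Bigr|^2 .
\]
By Step 1, the same limits hold in distribution under $\QQ_{n,0}$. Lenglart's inequality allows us to replace $\delta_k$ by $\delta_k^0$ in the log-likelihood ratio. Its limit law is therefore a mixture of laws $\cN(-s/2,s)$, so the limit of the likelihood ratio has mean $1$. By Le Cam's first lemma \cite[Lemma 6.4]{vdV}, $\QQ_{n,h}$ is contiguous to $\QQ_{n,0}$. Hence \eqref{tv} tends to $0$ for every $h$.

The matrix $\mathcal J$ is a.s.\ invertible. Minimizing $h^\top\mathcal Jh$ subject to $h_1=1$ gives $(\mathcal J^{-1})_{11}=(H^{-1})_{11}/(\tau^2W)$. Also $\vr^{-n}S_n\to W/(\vr-1)$ under $\PP_M$. By \eqref{H} and contiguity, under every $\QQ_{n,h}$ the sequences $\mathcal J_n^{-1}$ and $\vr^{-n}S_n$ are tight, and
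\begin{equation}\label{post}
 \tau^4\vr^{-n}S_n(\mathcal J_n^{-1})_{11}\to\beta(M)\tau^2\quad\text{in probability}.
\end{equation}

\emph{Step 3: a Bayes bound.} Let $\pi_n$ be the infimum in (ii), extend $\vr_n^*$ arbitrarily to $(\ZZ^d)^n$, and let $x'>x$. By \eqref{rloc} and Step 2, for each $h$,
\[ \pi_n\le\QQ_{n,h}\bigl(S_n^{1/2}|\vr_n^*-\vr-\tau^2h_1\vr^{-n/2}|\le x'\bigr)+o(1). \]
Integrate this over $h\sim\cN(0,aI)$, using bounded convergence. The posterior law of $h$ is exactly normal, with covariance matrix
\[ (a^{-1}I+\mathcal J_n)^{-1}\ge\bigl(1+\|\mathcal J_n^{-1}\|/a\bigr)^{-1}\mathcal J_n^{-1}. \]
Among intervals of a given length, a normal law gives the largest mass to the one centred at its mean. Now let $n\to\infty$, then $a\to\infty$, and then $x'\downarrow x$. By \eqref{post} and tightness, $\limsup_n\pi_n\le\PP(|Z|\le x)$. \qed

\medskip
It remains to check that \eqref{clt} persists along these alternatives. By contiguity, \eqref{expand} holds under $\PP_{n,h}$. There $\eta_k=\eta_k'+(M_{n,h}-M)Y_{k-1}$, where $\eta'_k$ are the normalized martingale differences under $\PP_{n,h}$. They have bounded second moments, and by Step 2 any fixed number of the last ones are asymptotically independent $\cN(0,\Sigma)$ vectors. Since $\sum_jc_j\mathbf z^j=e_1$, the drift terms contribute $\tau^2h_1\omega_{1,n}+o_\PP(1)$ to \eqref{expand}. By \eqref{rloc} this equals $\sqrt{N_n}(r(M_{n,h})-\vr)+o_\PP(1)$. Hence $S_n^{1/2}(r(\widetilde M_n)-r(M_{n,h}))\distr Z$ under $\PP_{n,h}$.

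\section{Proof of Theorem \ref{cls}}\label{pcls}

By Lemma \ref{large}, $\Gamma_n$ is invertible with probability tending to $1$, and $\Gamma_n^{-1}\stoch\Pi$. For $1\le j\le n$ put
\[
 G_j^{(n)}:=\frac{D_{n-j+1}}{\sqrt{N_n}},\qquad
 R_j^{(n)}:=\frac{\Gamma_n^{-1}X_{n-j}}{\sqrt{N_n}}
 =\sum_{i=1}^q\frac{\ell_i^\top X_{n-j}}{\ell_i^\top X_n}\,r_i+\frac{\Pi X_{n-j}}{\sqrt{N_n}},
\]
and let both vanish for $j>n$. Then
\begin{equation}\label{clsrep}
 (\widehat M_n-M)\Gamma_n=\sum_jG_j^{(n)}R_j^{(n)\top}\Bigl(\sum_jR_j^{(n)}R_j^{(n)\top}\Bigr)^{-1}.
\end{equation}

We show that $(G^{(n)},R^{(n)})$ converges in law to $(G,R)$ in the space of summable sequences. By \eqref{fb} and \eqref{growth},
\[ \EE|\ell_i^\top X_{n-j}-\lambda_i^{-j}\ell_i^\top X_n|\le Cj\vr^{(n-j)/2},\qquad i\le q . \]
So by Lemma \ref{large} the sequence $(\ell_i^\top X_{n-j}/\ell_i^\top X_n)_j$ tends to $(\lambda_i^{-j})_j$ in $\ell^1$, in probability. Next,
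\[ \Pi X_{n-j}=\sum_{k=j+1}^nM^{k-j-1}\Pi U_{n-k+1}, \]
and $\|M^k\Pi\|\le C(\vartheta\sqrt\vr)^k$ for some $\vartheta\in(\vr^{-1/2},1)$. The terms with $k>J$, summed over all $j$, have expected norm at most $C\vr^{n/2}\sum_{k>J}k\vartheta^k$. The same bound holds for $\sum_{j>J}\|D_{n-j+1}\|$. After division by $\sqrt{N_n}$, these remainders are small in probability for large $J$, uniformly in $n$. The finitely many other terms converge jointly by Lemma \ref{noise} and \eqref{W}. This proves the convergence.

Put $\mathcal H_m:=\sum_{j\ge m}R_jR_j^\top$. We claim that $\mathcal H_m$ is a.s.\ invertible. By definition,
\begin{equation}\label{Rrec}
 R_{j-1}=MR_j+\Pi G_j,\qquad j\ge2 .
\end{equation}
Let $E_m$ be the linear span of $\{R_j:j\ge m\}$. These spaces decrease, so a.s.\ they are eventually constant. Thus a.s., for all large $j$,
\[ MR_j+\Pi G_j=R_{j-1}\in E_j . \]
The vector $G_j$ has a density and is independent of $(R_k)_{k\ge j}$. So for each $j$ this inclusion implies, up to a null set, that $E_j$ contains the range of $\Pi$. Hence every $E_m$ contains that range a.s. It then also contains $\sum_i\lambda_i^{-j}r_i$ for all $j\ge m$. By the Vandermonde determinant, these vectors span the range of $I-\Pi$. So $E_m=\RR^d$, which proves the claim.

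The continuous mapping theorem, applied to \eqref{clsrep}, now gives the first convergence. The other two follow from $\Gamma_n^{-1}\stoch\Pi$ and the continuity of $r$.

Suppose finally that $\Pi\ne0$. The vectors $R_j$ do not involve $G_1$, so
\[ \tr(M+\Xi\Pi)=R_1^\top\mathcal H_1^{-1}\Pi G_1+\text{a function of }(G_2,G_3,\dots). \]
By the Sherman--Morrison formula and \eqref{Rrec},
\[ \Pi^\top\mathcal H_1^{-1}R_1=\frac{\Pi^\top\mathcal H_2^{-1}(MR_2+\Pi G_2)}{1+R_1^\top\mathcal H_2^{-1}R_1}. \]
This vector is a.s.\ nonzero, because $\Pi^\top\mathcal H_2^{-1}\Pi\ne0$, while $G_2$ has a density and is independent of $(R_2,\mathcal H_2)$. So, given $G_2,G_3,\dots$, the trace has a nondegenerate normal law. The spectral radius is at least the absolute value of the trace divided by $d$. It therefore exceeds every level with positive probability. \qed

\appendix
\bigskip\noindent{\bfseries\Large Appendices}

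\section{Lower estimates for the large components}\label{appA}

\begin{Lem}\label{A1}
Assume \eqref{mom} and \eqref{H1}. There are $c>0$ and $n_0$, depending only on $L$ and $\alpha$, such that $\PP(u^\top X_n\ge c\vr^n)\ge1-\alpha$ for all $n\ge n_0$.
\end{Lem}

\begin{proof}
Let $(Z_j)$ be the process without immigration, started from one individual or from a copy of $\vare$. Then $\vr^{-j}u^\top Z_j$ is a martingale. Its $j$th increment has variance at most $L^3\vr^{-2j}\EE|Z_{j-1}|\le C_L\vr^{-j}$. Hence
\begin{equation}\label{Z2}
 \EE|Z_j|^2\le L^2\,\EE(u^\top Z_j)^2\le C_L\vr^{2j},
\end{equation}
where $C_L$ may change from line to line. Group the individuals by the arrival time of their immigrant ancestor. This gives $\vr^{-n}u^\top X_n=\sum_{j=1}^n\vr^{-j}T_j$ with independent $T_j\ge0$, where $\EE T_j=u^\top b\ge L^{-2}$ and $\EE T_j^2\le C_L$. By the Paley--Zygmund inequality, $\PP(T_j\ge L^{-2}/2)\ge c_L>0$. Choose $n_0$ with $(1-c_L)^{n_0}\le\alpha$, and use $\vr\le\sqrt L$.
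\end{proof}

\begin{Lem}\label{A2}
Consider a $\kappa$-regular Poisson model satisfying \eqref{mom} and \eqref{H1}, with $\lambda_i$ and $\ell_i$ as in Section \ref{pmain}. There is $C_1=C_1(L,\alpha)$ with the following property. If $\vr^n>(n\kappa)^{C_1}$, then with probability at least $1-\alpha$,
\[ |\lambda_i^{-n}\ell_i^\top X_n|\ge(n\kappa)^{-C_1}\|\ell_i\|\qquad\text{whenever }|\lambda_i|>\sqrt\vr . \]
\end{Lem}

\begin{proof}
Let $m$ be the largest integer with $\vr^m\le(n\kappa)^{C_1}$, so that $m<n$. Fix an eigenvalue $\lambda$ with $|\lambda|>\sqrt\vr$ and a left eigenvector $\ell$ of norm $1$. Given $\cF_m$, the variable $\lambda^{m-n}\ell^\top X_n$ is a sum of independent terms. One of them comes from the later immigrants. Each of the other $|X_m|$ terms has the form $F=\lambda^{m-n}\ell^\top Z_{n-m}$, where $Z$ starts from one individual.

The variable $F-\EE F$ is the sum of the martingale differences $\lambda^{-j}\ell^\top(Z_j-MZ_{j-1})$, $1\le j\le n-m$. The first of them has variance at least $1/(\kappa L)$, because the entries of $M$ are at least $1/\kappa$ and $|\lambda|^2\le L$. Given $Z_{j-1}$, the coordinates of $Z_j$ are independent Poisson variables with total mean at most $\sqrt L|Z_{j-1}|$. By \eqref{Z2}, the $j$th difference therefore has $L^4$ norm at most $C_L|\lambda|^{-j}\vr^{j/2}\le C_L$. Thus
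\[ \EE|F-\EE F|^2\ge1/(\kappa L),\qquad \EE|F-\EE F|^3\le C_Ln^3 . \]
Either the real or the imaginary parts of the $|X_m|$ terms have total variance at least $|X_m|/(2\kappa L)$. The Berry--Esseen inequality for independent summands then gives
\[ \PP\bigl(|\lambda^{m-n}\ell^\top X_n|\le1\,\big|\,\cF_m\bigr)\le C_Ln^3\kappa^{3/2}|X_m|^{-1/2}. \]

We have $\vr^m>(n\kappa)^{C_1}/\sqrt L$. So for $C_1$ large, Lemma \ref{A1} shows that $|X_m|\ge c'(n\kappa)^{C_1}$ with probability at least $1-\alpha/2$, where $c'=c'(L,\alpha)>0$. On that event, the sum of the above bounds over at most $d\le\kappa\sqrt L$ eigenvectors is below $\alpha/2$, again for $C_1$ large. It remains to note that $|\lambda|^{-m}\ge\vr^{-m}\ge(n\kappa)^{-C_1}$.
\end{proof}

\section{A version of the local limit theorem}\label{appB}

The following is a uniform form of the classical lattice local limit theorem, compare \cite[Section 22]{BR}.

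\begin{Lem}\label{llt}
Consider a smooth family with $\Sigma$ invertible. Let $M'$ be close enough to $M$, and let $x\in\ZZ_+^d\setminus\{0\}$ satisfy $x_i\ge v_i|x|/2$ for all $i$. Then the law of $X_k$ given $X_{k-1}=x$ under $\PP_{M'}$ is within total variation distance
\[ C\bigl(|x|^{-1/(d+2)}+\|M'-M\|\bigr) \]
of the law of the lattice point nearest to an $\cN(M'x+b,V(x))$ vector. The constant $C$ does not depend on $x$ or $M'$.
\end{Lem}

\begin{proof}
Put $N:=|x|$. Let $V'$ be the covariance matrix of the first law, and $\psi$ the characteristic function of its centred version. Then $cNI\le V'\le CNI$ and $\|V'-V(x)\|\le CN\|M'-M\|$. So replacing $V(x)$ by $V'$ costs at most $C\|M'-M\|$ in total variation.

The third moments are bounded. Hence there is a fixed $t_0>0$ such that Taylor's formula gives
\[ |\psi(t)-e^{-t^\top V't/2}|\le CN\|t\|^3e^{-cN\|t\|^2/4},\qquad\|t\|\le t_0 . \]
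On the rest of $[-\pi,\pi]^d$, one offspring characteristic function has modulus bounded away from $1$. At $M$ this follows from the lattice condition, and near $M$ from continuity in total variation. So $|\psi|\le e^{-c'N}$ there.

By Fourier inversion, the point probabilities differ from the normal density by $O(N^{-(d+1)/2})$. The same is true for the point probabilities of the rounded normal vector. Sum these errors over a ball of radius $R\sqrt N$ about the mean, and use Chebyshev's inequality outside it. This bounds the distance by $C(R^dN^{-1/2}+R^{-2})$. Take $R=N^{1/(2d+4)}$.
\end{proof}

\end{document}
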